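\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Critical Stepsize for Parameter Estimation in Networks\\ Using Distributed Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a constant stepsize can be in parameter estimation by gossip dual averaging. With finitely many states every constant stepsize leads to learning, and the stepsize that imitates a Bayesian fusion center is the number of agents $n$. With countably many states, where the Bayes rule still learns for every prior, we find a sharp threshold. An agent at distance $d$ from the nearest informative agent learns almost surely, for all priors and likelihoods, if and only if its stepsize is at most $d+1$. The proof rests on a network version of Ville's inequality: the probability that the agent ever accumulates evidence $x$ for a false state is at most $Ce^{-(d+1)x}$, where $C$ depends only on the network, and the exponent is optimal. We also give necessary and sufficient conditions on the prior for learning in probability, and for almost sure learning under bounded likelihood ratios. In particular, stepsize $n$ always learns in probability if and only if finitely many gossip steps can compute an exact average. When $n$ is not a power of two, this stepsize can drive every agent's belief in the truth to zero while the fusion center learns.
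\end{abstract}

\section{Introduction}

In distributed estimation and social learning, a group of agents tries to identify a state of the world that none of them may be able to identify alone~\cite{JMST,RT}. Shahrampour and Jadbabaie~\cite{SJ} approached this task through optimization. They observed that dual averaging, with the Kullback-Leibler (KL) divergence from the prior as proximal function and with unit stepsize, is the Bayes rule. They then ran its distributed form~\cite{DAW} over a randomized gossip scheme~\cite{Boyd}, and proved that on a finite set of states the unit stepsize gives exponentially fast learning in probability. Finite-time bounds~\cite{SRJ,NOUfast} and large deviation estimates~\cite{LJS,Baj} followed for rules of this type.

The stepsize $\alpha$ is the power to which an agent raises the averaged likelihoods. On a finite set of states any $\alpha>0$ leads to learning, at an exponential rate proportional to $\alpha$; see~\cite{Scala}. Averaging divides each log-likelihood by the number of agents $n$, so the power that imitates the centralized posterior is $n$. This choice is studied in~\cite{NB2,Scala}. Less is known for infinitely many states. The closest work is that of Nedi\'c, Olshevsky and Uribe~\cite{NOUinf}. For countably many states, unit stepsize and a fixed network, they prove concentration on KL balls, assuming that the likelihoods are bounded below and that the number of states in each KL shell is controlled. Wu and Uribe~\cite{WU} prove consistency under regularity assumptions on the model. Bounds that are uniform in time have been obtained for Gaussian signals~\cite{SK}, and through a bound on the gap between local and centralized log-likelihood ratios~\cite{Tsi}.

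We ask for which stepsizes the gossip algorithm keeps two guarantees that the Bayes rule has for arbitrary likelihoods. The first is Ville's inequality~\cite{Ville}: the odds on a false state are ever multiplied by $r$ with probability at most $1/r$. The second is Doob's theorem~\cite{Doob}: on a countable set, every identifiable state with positive prior mass is learned almost surely. For a single observer, powers below one are known to be safe~\cite{WH}, and summability of a power of the prior is a classical sufficient condition in related consistency results~\cite{BC}. In a network the answer depends on the position of the agent and on the mode of convergence. The stepsizes with which an agent learns for every prior, and for all likelihoods in a given class, are exactly the following.

\begin{center}
\begin{tabular}{llll}
Convergence & Likelihoods & Stepsizes & \\ \hline
almost sure & nearest informative agent at distance $d$ & $\alpha\le d+1$ & Theorem~\ref{strong}\\
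in probability & all & $\alpha<n$; also $\alpha=n$ on exact graphs & Theorem~\ref{weak}\\
almost sure & bounded ratios, $n\ge3$ & $\alpha<n$ & Theorem~\ref{bounded}
\end{tabular}
\end{center}
A graph is called exact if finitely many pairwise averages along its edges can compute the global average. The first line shows that the unit stepsize of~\cite{SJ} is the largest one that is always safe for an agent with informative signals of its own.

The key observation is that a signal whose weight tends to $1/n$ may pass through a larger weight on the way. Gollin et al.~\cite{tea}, extending a theorem of H\"aggstr\"om on paths~\cite{Hag}, showed that pairwise averaging can move at most $1/(d+1)$ of a unit mass to distance $d$. Hence a stepsize of at most $d+1$ never counts a signal more than once. This controls the belief at each fixed time. It does not control the whole trajectory, because gossip keeps revising the weights of old signals and the agent's likelihood ratio need not be a supermartingale. We prove that the squared differences between the square roots of the local and centralized ratios have a bounded expected sum over all times, uniformly in the likelihoods.

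Section II describes the model and states the problem. Section III treats the fusion center. Section IV proves the maximal inequality and the three characterizations, and Section V concludes.

\section{Preliminaries}

\subsection{Agents and Signals}

The agents are $V=\{1,\dots,n\}$, with $n\ge2$. The set of states $\Theta$ is finite or countably infinite, $\theta^*$ is the true state, and $\Theta^-=\Theta\setminus\{\theta^*\}$. In slot $t=0,1,\dots$ agent $k$ observes a signal $s_k^t$. Under state $\theta$ this signal has a strictly positive density $\ell_k(\cdot|\theta)$ with respect to a reference measure. Signals are i.i.d.\ over time and independent across agents, and all probabilities are computed under $\theta^*$. Let $\bar\Theta_k$ be the set of states that give the signal of agent $k$ the same law as $\theta^*$. Agent $k$ is \emph{informative} if $\bar\Theta_k\ne\Theta$. A \emph{model} is a family of likelihoods with the following properties.
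\begin{description}
\item[A1.] $\bigcap_k\bar\Theta_k=\{\theta^*\}$.
\item[A2.] $\sup_\theta\ell_k(s|\theta)<\infty$ for each agent $k$ and each signal $s$.
\end{description}
Assumption (A2) ensures that beliefs can be normalized for every stepsize. It is automatic if $\Theta$ is finite or the signals are discrete. We make no moment assumption. Write
\[
X_{k,t}(\theta)=\log\frac{\ell_k(s_k^t|\theta)}{\ell_k(s_k^t|\theta^*)},\qquad\text{so that}\qquad \E e^{X_{k,t}(\theta)}=1 .
\]
The model is \emph{bounded} if $|X_{k,t}(\theta)|\le B$ for a constant $B$ and all $k,t,\theta$.

\subsection{Communication Structure}

The agents are the vertices of an undirected graph $G$. In each slot one edge $\{k,l\}$ is drawn, and the communication matrix is
\[
W(t)=I-\tfrac12(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^T .
\]
We call these the gossip matrices of $G$. The draws are i.i.d.\ and independent of the signals, as in the Poisson clock scheme of~\cite{Boyd,SJ}. Throughout we assume the following.
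\begin{description}
\item[A3.] $G$ is connected, and every edge is drawn with positive probability.
\end{description}
Then the second largest eigenvalue $\lambda$ of $\E W(t)$ lies in $[0,1)$. We write $\E_W$ for conditional expectation given all the matrices $W(t)$. For $\theta\in\Theta^-$ let
\[
d_i(\theta)=\min\{\dist(i,k):\theta\notin\bar\Theta_k\}
\]
be the graph distance from $i$ to the nearest agent that can tell $\theta$ from $\theta^*$.

\subsection{Problem Formulation}

Fix an agent $i$, with a strictly positive prior $\pi$ on $\Theta$ and a constant stepsize $\alpha>0$. Let $z_t(\theta)$ be the vector of dual variables $z_{k,t}(\theta)$, $k\in V$. The algorithm of~\cite{SJ}, with the proximal step in closed form, is
\begin{equation}\label{alg}
z_0=0,\qquad z_{t+1}(\theta)=W(t)z_t(\theta)+\big(\log\ell_k(s_k^t|\theta)\big)_{k\in V},\qquad
\mu_{i,t}(\theta)\propto\pi(\theta)e^{\alpha z_{i,t}(\theta)} .
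\end{equation}
The priors and stepsizes of the other agents do not affect agent $i$.

\begin{definition}
Agent $i$ learns strongly if $\mu_{i,t}(\theta^*)\to1$ almost surely, and weakly if this convergence holds in probability.
\end{definition}

Define the \emph{evidence} for $\theta$ as $y_{i,t}(\theta)=z_{i,t}(\theta)-z_{i,t}(\theta^*)$. Then
\[
\mu_{i,t}(\theta^*)=\frac{\pi(\theta^*)}{\pi(\theta^*)+O_t},\qquad
O_t=\sum_{\theta\in\Theta^-}\pi(\theta)e^{\alpha y_{i,t}(\theta)} .
\]
Each $O_t$ is finite by (A2), and learning means $O_t\to0$. To pass from $\alpha$ to another exponent $\beta>0$ we use, for any $A\subseteq\Theta^-$,
\begin{equation}\label{change}
\sum_{\theta\in A}\pi(\theta)e^{\alpha y(\theta)}\le
\Big(\sum_{\theta\in A}\pi(\theta)^{\min(1,\beta/\alpha)}e^{\beta y(\theta)}\Big)^{\alpha/\beta}.
\end{equation}
For $\beta\le\alpha$ this is the monotonicity of $\ell^p$ norms, and for $\beta>\alpha$ it is H\"older's inequality. The coefficients on the right are summable exactly when $\sum_A\pi(\theta)^{\beta/\alpha}<\infty$.

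\section{Centralized Estimation with a Constant Stepsize}

This section collects classical facts in the form that we need. Since the $W(t)$ are doubly stochastic, the average evidence is
\[
\bar y_t(\theta)=\frac1n\sum_ky_{k,t}(\theta)=\frac1n\sum_{\tau<t}\sum_kX_{k,\tau}(\theta).
\]
The \emph{fusion center} uses $\bar y_t$ in place of $y_{i,t}$. For $\alpha=n$ its belief is the Bayesian posterior.

For a given $\theta\in\Theta^-$ put
\[
\psi_k(x)=-\log\E e^{xX_{k,0}(\theta)},\qquad h(\theta)=\sum_k\psi_k(1/2).
\]
If $\theta\in\bar\Theta_k$, then $\psi_k$ vanishes identically. Otherwise $\psi_k(1/2)>0$, so $h(\theta)>0$ by (A1). The function $\psi_k$ is concave and vanishes at $0$ and $1$. Hence, for $x\in[0,1]$ and $v\in(0,1)$,
\begin{align}
\psi_k(x)&\ge2\min(x,1-x)\,\psi_k(1/2),\label{tent}\\
|\psi_k(x)-\psi_k(v)|&\le\frac{\psi_k(v)}{\min(v,1-v)}\,|x-v|.\label{lip}
\end{align}
For \eqref{lip}, note that the slope of the chord between $v$ and $x$ lies between its values at $x=1$ and $x=0$, which are $-\psi_k(v)/(1-v)$ and $\psi_k(v)/v$.

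We say that nonnegative processes $\xi_t(\theta)$, $\theta\in A$, satisfy the \emph{maximal inequality with constant $C$} if, for all summable $w_\theta\ge0$ and all $r>0$,
\begin{equation}\label{max}
\Prob\Big(\sup_t\sum_{\theta\in A}w_\theta\xi_t(\theta)\ge r\Big)\le\frac Cr\sum_{\theta\in A}w_\theta .
\end{equation}
By Ville's inequality, supermartingales in a common filtration that start at one satisfy it with $C=1$.

\begin{lemma}\label{transfer}
Suppose that \eqref{max} holds and that $\xi_t(\theta)\to0$ almost surely for each $\theta\in A$. Then $\sum_Aw_\theta\xi_t(\theta)\to0$ almost surely for all summable $w_\theta\ge0$.
\end{lemma}

\begin{proof}
Removing a finite set $A'$ from the sum does not change its upper limit. This limit therefore exceeds $r$ with probability at most $(C/r)\sum_{A\setminus A'}w_\theta$, which can be made arbitrarily small.
\end{proof}

\begin{proposition}\label{central}
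For $0<\beta\le n$, the processes $e^{\beta\bar y_t(\theta)}$, $\theta\in\Theta^-$, satisfy \eqref{max} with $C=1$, and $\sum w_\theta e^{\beta\bar y_t(\theta)}\to0$ almost surely for all summable $w_\theta\ge0$. The fusion center learns strongly whenever $\sum_\theta\pi(\theta)^{n/\alpha}<\infty$.
\end{proposition}

\begin{proof}
The processes are supermartingales because $\psi_k(\beta/n)\ge0$. The sequence $\E e^{n\bar y_t(\theta)/2}=e^{-th(\theta)}$ is summable, so $\bar y_t(\theta)\to-\infty$ almost surely. Apply Lemma~\ref{transfer}, and then \eqref{change} with $\beta=n$.
\end{proof}

Thus the fusion center may use any stepsize $\alpha\le n$, whatever the prior and the model.

\section{Distributed Learning with a Constant Stepsize}

Solving the linear recursion \eqref{alg} gives
\begin{equation}\label{unroll}
y_{i,t}(\theta)=\sum_{a=0}^{t-1}\sum_{k=1}^np^t_a(k)X_{k,t-1-a}(\theta),\qquad
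p^t_a=\mathbf e_i^TW(t-1)\cdots W(t-a).
\end{equation}
Each $p_a^t$ is a probability vector, and we call $p_a^t(k)$ the \emph{weight} at time $t$ of the signal $s_k^{t-1-a}$. With $u=\mathbf 1^T/n$ and the Euclidean norm, define
\[
p_a=\mathbf e_i^TW(1)\cdots W(a),\qquad
\Gamma_{i,t}=\sum_{a<t}\|p_a^t-u\|,\qquad \Gamma=\sum_{a\ge0}\|p_a-u\| .
\]
For each $t$, the sequences $(p_a^t)_{a<t}$ and $(p_a)_{a<t}$ have the same law. In particular $\Gamma_{i,t}$ is stochastically dominated by $\Gamma$.

\begin{lemma}\label{weights}
(a) Every finite product $M$ of gossip matrices satisfies $M_{ik}\le1/(1+\dist(i,k))$. The bound can be approached arbitrarily closely, and it is attained if $\dist(i,k)\le1$.

(b) $\E\Gamma\le2/(1-\lambda)$. There is a constant $c_0$ such that, almost surely, $\Gamma_{i,t}\le c_0\log t$ for all large $t$.

(c) For each $\theta\in\Theta^-$, $y_{i,t}(\theta)\to-\infty$ almost surely.
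\end{lemma}

\begin{proof}
(a) The inequality is Theorem 1.1 of~\cite{tea}. To approach it, average repeatedly along the edges of a shortest path from $i$ to $k$, which spreads $\mathbf e_i^T$ uniformly over that path in the limit. For distance $0$ or $1$, use the empty product or a single edge.

(b) Each $W(t)$ is a symmetric projection, and $p_a-u$ is orthogonal to $\mathbf 1$. Therefore
\[
\E\|p_{a+1}-u\|^2=\E\big[(p_a-u)\,\E W(0)\,(p_a-u)^T\big]\le\lambda\,\E\|p_a-u\|^2 .
\]
It follows that $\E\sum_{a\ge L}\|p_a-u\|\le2\lambda^{L/2}/(1-\lambda)$. Since $\|p_a-u\|\le1$, we also get $\Prob(\Gamma_{i,t}>L+1)\le2\lambda^{L/2}/(1-\lambda)$. Take for $L$ a large multiple of $\log t$ and apply the Borel-Cantelli lemma.

(c) Choose $k$ with $\theta\notin\bar\Theta_k$. By \eqref{unroll} and \eqref{tent},
\[
\E_We^{y_{i,t}(\theta)/2}\le\exp\Big(-\psi_k(1/2)\sum_{a<t}p_a^t(k)\Big)\le\exp\big(-\psi_k(1/2)(t/n-\Gamma_{i,t})\big).
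\]
By (b), this is almost surely summable in $t$.
\end{proof}

Most of our lower bounds use the following \emph{spike models}. Partition $\Theta^-$ into finite blocks $\Theta_1,\Theta_2,\dots$ and take disjoint intervals $I_1,I_2,\dots\subseteq[0,1)$ of positive length. For the states $\theta\in\Theta_j$ take disjoint subintervals $I_\theta\subset I_j$ of relative lengths $f_\theta\in(0,1)$. A nonempty set of agents, called sensors, has the densities
\[
\ell(s|\theta^*)=1,\qquad
\ell(s|\theta)=1-\frac12\mathbf 1_{I_j}(s)+\frac1{2f_\theta}\mathbf 1_{I_\theta}(s),\qquad s\in[0,1).
\]
The other agents are not informative. Assumption (A1) holds, and so does (A2), because each $s$ lies in at most one $I_\theta$. The variance of $\log\ell(s|\theta)$ is at most $\log^22+f_\theta\log^2f_\theta\le2$, so the variance assumption of~\cite{SJ} holds uniformly.

Suppose that the sensors have received at most $N$ signals in $I_j$ before time $t$, and that one of them lies in $I_\theta$ and has weight at least $p$ at time $t$. Then \eqref{unroll} gives
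\begin{equation}\label{spike}
y_{i,t}(\theta)\ge p\log(1/f_\theta)-N\log2 .
\end{equation}

\begin{lemma}\label{blocks}
For $j\ge1$, let $N_j$ be a positive integer and let $\gamma_j>0$ satisfy $\sum_\theta\pi(\theta)^{\gamma_j}=\infty$. The blocks and the numbers $f_\theta$ can be chosen so that the following holds for all intervals $I_j$ and all sets of sensors. If the sensors have received at most $N_j$ signals in $I_j$ before time $t$, and one of them has weight at least $1/(\alpha\gamma_j)$ at time $t$, then $O_t\ge j$.
\end{lemma}

\begin{proof}
Enumerate $\Theta^-$ and cut it into consecutive finite blocks such that
\[
K_j:=\sum_{\theta\in\Theta_j}\pi(\theta)^{\gamma_j}\ge(j2^{\alpha N_j})^{\gamma_j}.
\]
Put $f_\theta=\pi(\theta)^{\gamma_j}/K_j<1$, and let the intervals $I_\theta$ partition $I_j$. The signal in question lies in some $I_\theta$, and \eqref{spike} yields
\[
\pi(\theta)e^{\alpha y_{i,t}(\theta)}\ge\pi(\theta)f_\theta^{-1/\gamma_j}2^{-\alpha N_j}=K_j^{1/\gamma_j}2^{-\alpha N_j}\ge j .\qedhere
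\]
\end{proof}

\subsection{Misleading Evidence Analysis}

The next lemma compares the agent with the fusion center over all times. A state that is hard to detect survives for a long time, but it creates little disagreement in each slot. The two effects cancel, so the bound does not involve the likelihoods.

\begin{lemma}\label{square}
Let $0\le d\le n-2$ be an integer, let $\beta=d+1$, and suppose that $d_i(\theta)\ge d$. Then
\[
\sum_{t\ge0}\E\Big(e^{\beta y_{i,t}(\theta)/2}-e^{\beta\bar y_t(\theta)/2}\Big)^2\le\frac{8n\beta}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Call the two exponentials $U_t$ and $\bar U_t$. Put
\[
v=\beta/n,\qquad \kappa=\sum_k\psi_k(v)>0,\qquad J=n\beta\Gamma_{i,t}.
\]
Only agents at distance at least $d$ from $i$ have $\psi_k\not\equiv0$. For these agents $\beta p_a^t(k)\in[0,1]$ by Lemma~\ref{weights}(a). By independence,
\[
\E_WU_t^2=e^{-\sum_{a,k}\psi_k(\beta p_a^t(k))},\qquad
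\E_WU_t\bar U_t=e^{-\sum_{a,k}\psi_k((\beta p_a^t(k)+v)/2)},\qquad
\E_W\bar U_t^2=e^{-\kappa t}.
\]
The first and third quantities are at most one, so $\E_W(U_t-\bar U_t)^2\le2$.

We have $\min(v,1-v)\ge1/n$ and $|\beta p_a^t(k)-v|\le\beta\|p_a^t-u\|$. Thus \eqref{lip} gives
\[
\E_WU_t^2\le e^{-\kappa t+\kappa J},\qquad \E_WU_t\bar U_t\ge e^{-\kappa t-\kappa J/2}.
\]
For $x\ge0$ we have $e^x+1-2e^{-x/2}\le xe^x+x\le2xe^x$. Hence
\[
\E_W(U_t-\bar U_t)^2\le F(t,J):=2\min\{1,\ \kappa Je^{-\kappa(t-J)}\}.
\]
The function $F$ is nondecreasing in $J$, so $\E(U_t-\bar U_t)^2\le\E F(t,n\beta\Gamma)$. It is nonincreasing in $t$, so for every fixed $J\ge0$,
\[
\sum_{t\ge1}F(t,J)\le\int_0^J2\,dt+\int_J^\infty2\kappa Je^{-\kappa(t-J)}dt=4J .
\]
As $U_0=\bar U_0$, the sum in the lemma is at most $4n\beta\,\E\Gamma$. Lemma~\ref{weights}(b) completes the proof.
\end{proof}

\begin{theorem}\label{ville}
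Let $d\ge0$ be an integer and $C=36n(d+1)/(1-\lambda)$.

(a) In every model, the processes $e^{(d+1)y_{i,t}(\theta)}$, indexed by the states with $d_i(\theta)\ge d$, satisfy the maximal inequality \eqref{max} with constant $C$. In particular, for each such state,
\[
\Prob\Big(\sup_ty_{i,t}(\theta)\ge x\Big)\le Ce^{-(d+1)x}.
\]

(b) Let $\dist(i,k)=d$. Let $Q(x)$ be the supremum of this probability over the models with two states in which only $k$ is informative. Then $x^{-1}\log Q(x)\to-(d+1)$ as $x\to\infty$.
\end{theorem}

\begin{proof}
(a) Put $\beta=d+1$, $Y_t=\sum w_\theta e^{\beta y_{i,t}(\theta)}$ and $\bar Y_t=\sum w_\theta e^{\beta\bar y_t(\theta)}$. If $d\le n-2$, then
\[
\sup_tY_t\le2\sup_t\bar Y_t+2\sum_\theta w_\theta\sum_{t\ge0}\big(e^{\beta y_{i,t}(\theta)/2}-e^{\beta\bar y_t(\theta)/2}\big)^2 .
\]
Apply Proposition~\ref{central} to the first term, and Markov's inequality with Lemma~\ref{square} to the second. We obtain \eqref{max} with constant $4+32n\beta/(1-\lambda)\le C$.

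The remaining case is $d=n-1$. Then $G$ is a path with $i$ at one end, and only the other end $k$ can tell the states under consideration from $\theta^*$. Averaging two adjacent entries keeps a vector nonincreasing along the path, and cannot lower the last entry of such a vector. Hence $b_a=np_a^t(k)$ is nondecreasing in $a$ and lies in $[0,1]$. With $b_{-1}=0$ and $b_t=1$, summation by parts in \eqref{unroll} gives
\[
y_{i,t}(\theta)=\sum_{a=0}^t(b_a-b_{a-1})\,\bar y_{t-a}(\theta).
\]
This is a convex combination whose coefficients do not depend on $\theta$. By Jensen's inequality $Y_t\le\sup_\tau\bar Y_\tau$, and Proposition~\ref{central} applies.

(b) The upper bound is (a). Fix $0<p<1/(d+1)$. By Lemma~\ref{weights}(a) there is an $L$ such that $[W(L)\cdots W(1)]_{ik}\ge p$ with some probability $q>0$. Take the spike model with one false state, sensor $k$, $I_1=[0,1)$ and
\[
f_\theta=\exp\big(-(x+(L+1)\log2)/p\big).
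\]
With probability $qf_\theta$, the signal $s_k^0$ lies in $I_\theta$ and has weight at least $p$ at time $L+1$. Then $y_{i,L+1}(\theta)\ge x$ by \eqref{spike}. Thus $\liminf x^{-1}\log Q(x)\ge-1/p$, and we let $p\uparrow1/(d+1)$.
\end{proof}

For $d=0$ there is a shorter argument: by convexity $\sum_ke^{y_{k,t}(\theta)}$ is a supermartingale, which gives (a) with constant $n$. Lemma~\ref{square} is what captures the gain from distance.

Theorem~\ref{ville} already applies in the finite setting of~\cite{SJ}. Suppose that $d_i(\theta)\ge d$ for all $\theta\in\Theta^-$ and that $\alpha\le d+1$. For $0<\delta<1$, the event $\mu_{i,t}(\theta^*)\le\delta\pi(\theta^*)$ implies $O_t\ge(1-\pi(\theta^*))/\delta$. Jensen's inequality, with the prior conditioned on $\Theta^-$, then gives
\[
\Prob\big(\mu_{i,t}(\theta^*)\le\delta\pi(\theta^*)\text{ for some }t\big)\le C\delta^{(d+1)/\alpha}.
\]
This bound depends neither on the likelihoods nor on the number of states.

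\subsection{Almost Sure Convergence Analysis}

From now on $\Theta$ is countably infinite. The following is our main result.

\begin{theorem}\label{strong}
(a) Agent $i$ learns strongly in every model for which
\[
\sum_{\theta\in\Theta^-}\pi(\theta)^{(1+d_i(\theta))/\alpha}<\infty .
\]

(b) Let $\dist(i,k)=d$. Suppose that $\sum_\theta\pi(\theta)^\gamma=\infty$, where either $\gamma>(1+d)/\alpha$, or $d\le1$ and $\gamma=(1+d)/\alpha$. Then there is a model in which only $k$ is informative and $\liminf_t\mu_{i,t}(\theta^*)=0$ almost surely.

(c) Let $\emptyset\ne V_0\subseteq V$. Agent $i$ learns strongly for every prior and every model whose informative agents lie in $V_0$ if and only if
\[
\alpha\le1+\dist(i,V_0).
\]
\end{theorem}

\begin{proof}
(a) Split $\Theta^-$ into the classes $A_d=\{\theta:d_i(\theta)=d\}$, $0\le d<n$. The numbers $w_\theta=\pi(\theta)^{\min(1,(d+1)/\alpha)}$ are summable over $A_d$. By Theorem~\ref{ville}(a), Lemma~\ref{weights}(c) and Lemma~\ref{transfer},
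\[
\sum_{\theta\in A_d}w_\theta e^{(d+1)y_{i,t}(\theta)}\to0\quad\text{almost surely}.
\]
Applying \eqref{change} to each class gives $O_t\to0$.

(b) By Lemma~\ref{weights}(a) there is an $L\ge0$ such that $[W(L)\cdots W(1)]_{ik}\ge1/(\alpha\gamma)$ with some probability $q>0$. Choose integers $R_j\ge1$ with $(1-q)^{R_j}\le2^{-j}$. Take the spike model of Lemma~\ref{blocks} with sensor $k$, $\gamma_j=\gamma$ and $N_j=(R_j+1)(L+1)$.

Almost surely, the signal of $k$ falls in $I_j$ in infinitely many slots, and these slots are independent of the gossip. Select every $(L+1)$-th of them, until $R_j$ have been selected. For a selected slot $\sigma$, the signal $s_k^\sigma$ has weight $[W(\sigma+L)\cdots W(\sigma+1)]_{ik}$ at time $\sigma+L+1$, and at most $N_j$ signals have fallen in $I_j$ before that time. The $R_j$ products use disjoint sets of slots. With probability at least $1-2^{-j}$, one of these weights is therefore at least $1/(\alpha\gamma)$, and then $\sup_tO_t\ge j$. Hence $\sup_tO_t=\infty$ almost surely. Since every $O_t$ is finite, $\limsup_tO_t=\infty$.

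(c) Let $d=\dist(i,V_0)$. If $\alpha\le1+d$, all exponents in (a) are at least one, and the series converges. Otherwise choose $\gamma$ with $(1+d)/\alpha<\gamma<1$ and the prior $\pi(\theta_m)\propto m^{-1/\gamma}$. Apply (b) to a nearest $k\in V_0$.
\end{proof}

Taking $k=i$, we see that a given prior leads to strong learning in every model if and only if $\sum\pi(\theta)^{1/\alpha}<\infty$. An agent can thus make the stepsize $n$ safe by raising its prior to the power $n$ and renormalizing. Moment conditions cannot replace this requirement. The lengths $|I_j|$ in (b) are arbitrary, so they can be chosen small enough that $\sup_\theta\ell(s|\theta)/\ell(s|\theta^*)$ has exponential moments of all orders.

\subsection{Convergence in Probability}

The failures in Theorem~\ref{strong} are caused by recent signals, and they need not be likely at any given time. For weak learning the threshold moves up to $n$. The behavior at the threshold depends on the following property of the graph.

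\begin{definition}
$G$ is exact if some finite product of its gossip matrices equals $\mathbf 1\mathbf 1^T/n$.
\end{definition}

Products of gossip matrices have dyadic entries, so exactness forces $n$ to be a power of two. Hypercubes are exact, as one sees by averaging along each coordinate in turn. Finite-time gossip of this kind is studied in~\cite{Shi}.

\begin{theorem}\label{weak}
Agent $i$ learns weakly in every model if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $\sum_\theta\pi(\theta)^\gamma<\infty$ for some $\gamma<n/\alpha$;
\item[(ii)] $G$ is exact and $\sum_\theta\pi(\theta)^\gamma<\infty$ for $\gamma=n/\alpha$.
\end{itemize}
If (i) fails and $n$ is not a power of two, there is a model in which $\mu_{i,t}(\theta^*)\to0$ almost surely.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put $\beta=\alpha\gamma$ and $w_\theta=\pi(\theta)^{\min(1,\gamma)}$. Almost surely there is a finite $L$, determined by the gossip, such that $\beta p_a(k)\le1$ for all $a\ge L$ and all $k$. In case (i) this holds because $p_a\to u$ and $\beta<n$. In case (ii) the exact product eventually appears in the sequence $W(1),W(2),\dots$, after which $p_a=u$.

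Reverse time by setting $\tilde y_t(\theta)=\sum_{a<t}\sum_kp_a(k)X_{k,a}(\theta)$. For fixed $t$, the families $\tilde y_t(\cdot)$ and $y_{i,t}(\cdot)$ have the same law. Condition on the gossip and on the signals before slot $L$. The numbers $w_\theta e^{\beta\tilde y_L(\theta)}$ are summable by (A2). The processes
\[
\xi_t(\theta)=e^{\beta(\tilde y_t(\theta)-\tilde y_L(\theta))},\qquad t\ge L,
\]
are supermartingales that start at one. If $\theta\notin\bar\Theta_k$, then by \eqref{tent} the conditional mean of $\xi_t(\theta)^{1/2}$ is at most $\exp(-\beta\psi_k(1/2)\sum_{L\le a<t}p_a(k))$. This is summable in $t$, so $\xi_t(\theta)\to0$. By Lemma~\ref{transfer}, $\sum_{\Theta^-}w_\theta e^{\beta\tilde y_t(\theta)}\to0$ almost surely. Together with \eqref{change}, this gives $O_t\to0$ in probability.

\emph{Necessity.} Let $\eta=\Prob(p_a\ne u\text{ for all }a)$. We first show that $\eta>0$ unless $G$ is exact. Call a vector reachable if it equals $\mathbf e_i^TM$ for a finite product $M$ of gossip matrices. Every reachable vector occurs as some $p_a$ with positive probability, and $u$ is fixed by all gossip matrices. So if $\eta=0$, every reachable vector can be sent to $u$ by a further product.

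Since $G$ is connected, there are $n$ reachable vectors with strictly increasing supports, and they form a basis. Choose $M_1$ that sends the first of them to $u$. Then choose $M_2$ that sends the image of the second under $M_1$ to $u$, and continue. The product $M_1\cdots M_n$ sends a basis of probability vectors to $u$, so it equals $\mathbf 1\mathbf 1^T/n$. This proves the claim.

Now suppose that (i) and (ii) both fail. Put $T_j=4^{j+1}$ and
\[
\gamma_j=\frac n\alpha\quad\text{if $G$ is exact},\qquad
\gamma_j=\frac n{\alpha(1+2^{-T_j})}\quad\text{otherwise}.
\]
In both cases $\sum\pi(\theta)^{\gamma_j}=\infty$. Take the model of Lemma~\ref{blocks} in which all agents are sensors, $|I_j|=2^{-j}$ and $N_j=nT_j$. For $4^j\le t<T_j$, let $\mathcal E_t$ be the event that each $p_a^t$, $a<t$, has an entry of size at least $1/(\alpha\gamma_j)$.

If $G$ is exact, this size is $1/n$, and $\mathcal E_t$ is certain. Otherwise, note that the entries of $p_a^t$ are multiples of $2^{-a}$. If $p_a^t\ne u$, some entry exceeds $1/n$ and is therefore at least $(1+2^{-a})/n$. Hence $\Prob(\mathcal E_t)\ge\eta>0$, and $\mathcal E_t$ is certain when $n$ is not a power of two.

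On $\mathcal E_t$ the gossip singles out $t$ signals of weight at least $1/(\alpha\gamma_j)$. Each of them falls in $I_j$ independently with probability $2^{-j}\ge t^{-1/2}$. By Lemma~\ref{blocks},
\[
\Prob(\mathcal E_t\cap\{O_t<j\})\le e^{-\sqrt t}.
\]
Thus $O_t$ does not tend to zero in probability. When $\mathcal E_t$ is certain, the Borel-Cantelli lemma gives $O_t\to\infty$ almost surely.
\end{proof}

The model just constructed does not depend on $i$. Suppose that $n$ is not a power of two, and that all agents use $\alpha=n$ and the prior $\pi(\theta_m)\propto1/(m\log^2(m+1))$. Then in this model every agent's belief in the truth tends to zero, while the Bayesian posterior that they imitate tends to one.

\subsection{Bounded Likelihood Ratios}

In a bounded model, \eqref{unroll} shows that $\Delta_t(\theta)=y_{i,t}(\theta)-\bar y_t(\theta)$ satisfies
\begin{equation}\label{delta}
|\Delta_t(\theta)|\le B\sqrt n\,\Gamma_{i,t}.
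\end{equation}
If the agents used a fixed primitive doubly stochastic matrix, $\Gamma_{i,t}$ would be bounded, and Proposition~\ref{central} would make $\alpha=n$ safe for every prior. Under randomized gossip the same edge is occasionally drawn about $\log t$ times in a row. This changes the answer.

\begin{theorem}\label{bounded}
Let $n\ge3$. Agent $i$ learns strongly in every bounded model if and only if
\begin{equation}\label{logs}
\sum_\theta\pi(\theta)^{n/\alpha}\Big(\log\frac1{\pi(\theta)}\Big)^c<\infty\qquad\text{for every }c>0 .
\end{equation}
If \eqref{logs} fails, then $\liminf_t\mu_{i,t}(\theta^*)=0$ almost surely in some bounded model in which all false states have the same KL divergence from $\theta^*$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put $\beta=\min(\alpha,n)$, $v=\beta/n$ and $w_\theta=\pi(\theta)^{\beta/\alpha}$. The $w_\theta$ are summable. By \eqref{change} it suffices to show that $\sum_{\Theta^-}w_\theta e^{\beta y_{i,t}(\theta)}\to0$ almost surely. At time $t$ we split the sum according to the size of $h(\theta)$.

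Consider first the states with $h(\theta)>t^{-1/2}$. By \eqref{delta} and Lemma~\ref{weights}(b), there is a constant $c_1>0$ such that their contribution is eventually at most
\[
S_t=t^{c_1}\sum_{h(\theta)>t^{-1/2}}w_\theta e^{\beta\bar y_t(\theta)} .
\]
If $v<1$, then \eqref{tent} gives $\E S_t\le t^{c_1}e^{-2\min(v,1-v)\sqrt t}\sum w_\theta$, which is summable in $t$.

If $v=1$, the terms of $S_t$ with $\log(1/w_\theta)\ge t^{1/4}$ add up to at most
\[
\sum_{\theta\in\Theta^-}w_\theta\big(\log(1/w_\theta)\big)^{4c_1}e^{n\bar y_t(\theta)} .
\]
This tends to zero by \eqref{logs} and Proposition~\ref{central}. The other terms have $\sqrt{w_\theta}\le w_\theta e^{t^{1/4}/2}$. The square root of their sum is at most the sum of their square roots, whose mean is at most $t^{c_1/2}e^{t^{1/4}/2-\sqrt t}\sum w_\theta$. This is summable in $t$. In both cases $S_t\to0$ almost surely.

Consider next a state with $h(\theta)\le t^{-1/2}$. Write $X=X_{k,0}(\theta)$ and $\phi_k(x)=\E e^{xX}$ for real $x$. From $\E e^X=1$ and $|X|\le B$ we get
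\[
|\E X|\le\tfrac12e^B\E X^2,\qquad |\E X(e^{xX}-1)|\le|x|e^{B|x|}\E X^2,
\]
and also
\[
h(\theta)\ge1-\phi_k(1/2)=\tfrac12\E(e^{X/2}-1)^2\ge\tfrac18e^{-B}\E X^2 .
\]
Hence $|\phi_k'(x)|\le C_Be^{(B+1)|x|}h(\theta)$, where $C_B$ depends only on $B$. Let $\rho_t=\log t/(4(B+1))$. Since $\phi_k(v)\le1$, for $|\delta|\le1$ we have
\[
\log\phi_k(v+\rho_t\delta)\le\phi_k(v+\rho_t\delta)-\phi_k(v)\le C_Be^{B+1}\rho_tt^{-1/4}|\delta| .
\]
Sum this over the values $\delta=p_a^t(k)-1/n$. Almost surely, for all large $t$ and all these states,
\[
\E_We^{\beta\bar y_t(\theta)+\rho_t\Delta_t(\theta)}\le\exp\big(C_Be^{B+1}\sqrt n\,\rho_tt^{-1/4}\Gamma_{i,t}\big)\le2 .
\]
Let $b=8(B+1)$, so that $e^{-b\rho_t}=t^{-2}$. Once $\rho_t\ge\beta$, separating the cases $\Delta\le b$ and $\Delta>b$ gives $e^{\beta\Delta}\le e^{\beta b}(1+t^{-2}e^{\rho_t\Delta})$. The contribution of these states is therefore at most
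\[
e^{\beta b}\sum_{\theta\in\Theta^-}w_\theta e^{\beta\bar y_t(\theta)}
+e^{\beta b}t^{-2}\sum_{h(\theta)\le t^{-1/2}}w_\theta e^{\beta\bar y_t(\theta)+\rho_t\Delta_t(\theta)} .
\]
The first term tends to zero by Proposition~\ref{central}. The second has conditional mean $O(t^{-2})$, so it also tends to zero almost surely.

\emph{Necessity.} We use many rapidly oscillating densities, some of which fit the data by chance. This is the idea behind the inconsistency example in~\cite{BSW}. Here the densities are drawn at random, and a run of repeated contacts supplies the excess evidence.

Put $w_\theta=\pi(\theta)^{n/\alpha}$, and let \eqref{logs} fail for $c$. The finite sets
\[
\Theta_m=\{\theta\in\Theta^-:e^{-m-1}<w_\theta\le e^{-m}\},\qquad m\ge0,
\]
partition $\Theta^-$. Divergence of the series implies $|\Theta_m|\ge e^mm^{-c-2}$ for infinitely many $m$. All limits below are taken along these $m$.

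Fix an edge $\{i,j\}$ and let $q$ be its probability. Since $n\ge3$, we have $q<1$. Put $\epsilon=1/(4\log(1/q))$. Choose an integer $H\ge3$ so large that $B=\log((H+1)/2)$ satisfies
\begin{equation}\label{H}
\epsilon\big(\tfrac32B-\log H\big)\ge c+5 .
\end{equation}

\emph{Step 1: the likelihoods.} Only agent $i$ is informative, and its signal is uniform on $[0,1)$ under $\theta^*$. For $\theta\in\Theta_m$, cut $[0,1)$ into $(m+1)^3$ equal intervals, and cut each interval into $H$ equal cells. Choose one cell in each interval uniformly at random, independently over intervals and states. Let $\ell_i(\cdot|\theta)$ equal $e^B$ on the chosen cells and $1/2$ elsewhere. This is a probability density. Every outcome of the choices is a bounded model, and the KL divergences between $\theta^*$ and $\theta$ do not depend on $\theta$. Let $D=\int\ell_i(s|\theta)\log\ell_i(s|\theta)\,ds>0$.

\emph{Step 2: the gossip.} Put $L=\lfloor\epsilon\log m\rfloor$ and $R=\lfloor m^{1/3}\rfloor$. Consider the times $\tau=\lfloor m/D\rfloor+rL$ for $1\le r\le R$. Call $\tau$ \emph{mixed} if $\Gamma_{i,\tau}+\Gamma_{j,\tau}\le\sqrt L$. Call it \emph{good} if it is mixed and the edge $\{i,j\}$ is drawn in all the slots $\tau,\dots,\tau+L-1$.

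By Lemma~\ref{weights}(b) and Markov's inequality, each time is mixed with probability $1-O(L^{-1/2})$. So at least half of them are mixed with probability tending to one. Whether $\tau$ is mixed depends only on earlier slots. Given these slots, a mixed time is good with probability $q^L\ge m^{-1/4}$. The probability that at least $R/2$ times are mixed and none is good is therefore at most $(1-q^L)^{R/2}\to0$. Thus a good time exists with probability tending to one.

With probability $1-O(1/m)$, the $O(m)$ signals of agent $i$ before time $\lfloor m/D\rfloor+(R+1)L$ also lie in distinct intervals of Step 1. Fix gossip and signals with these two properties, and fix a good time $\tau$.

\emph{Step 3: a state that fits.} Over the choice of cells, the variables $X_{i,\sigma}(\theta)$ with $\sigma<\tau+L$ and $\theta\in\Theta_m$ are independent. Each equals $B$ with probability $1/H$, and $-\log2$ otherwise. Put $m'=m-(c+3)\log m-L\log H$. Say that $\theta$ \emph{fits} if
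\[
n\bar y_\tau(\theta)=\sum_{\sigma<\tau}X_{i,\sigma}(\theta)\in\big[m',\,m'+\log(H+1)\big)
\quad\text{and}\quad X_{i,\sigma}(\theta)=B\ \text{ for }\tau\le\sigma<\tau+L .
\]
Tilt the law of the first $\tau$ variables by the density $e^{n\bar y_\tau(\theta)}$. Their sum is then an affine function of a nondegenerate binomial variable, with lattice spacing $\log(H+1)$ and mean $\tau D=m'+o(\sqrt m)$. By the de Moivre-Laplace local limit theorem, the displayed interval has tilted probability at least a constant times $m^{-1/2}$. Undoing the tilt, $\theta$ fits with probability at least
\[
c_2e^{-m'}m^{-1/2}H^{-L}=c_2e^{-m}m^{c+5/2},
\]
where $c_2>0$ does not depend on $m$. Hence some $\theta\in\Theta_m$ fits with probability at least $1-e^{-c_2\sqrt m}$.

\emph{Step 4: conclusion.} As $\tau$ is good, the last $L$ signals of agent $i$ have weight at least $1/2$ at time $\tau+L$. For a state that fits and for large $m$, \eqref{delta} applied to $i$ and $j$, together with \eqref{H}, gives
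\[
ny_{i,\tau+L}(\theta)\ge\frac n2\big(y_{i,\tau}(\theta)+y_{j,\tau}(\theta)\big)+\frac n2BL
\ge m'-n^{3/2}B\sqrt L+\frac32BL\ge m+\log m .
\]
Consequently $O_{\tau+L}\ge(w_\theta e^{ny_{i,\tau+L}(\theta)})^{\alpha/n}\ge(m/e)^{\alpha/n}$. It follows that $\sup_tO_t=\infty$ with probability one over the cells, the gossip and the signals. By Fubini's theorem, almost every choice of cells gives the required model.
\end{proof}

Condition \eqref{logs} holds for every prior when $\alpha<n$. At $\alpha=n$ it says that $\log(1/\pi(\theta))$ has finite moments of all orders under $\pi$. In particular, a prior of finite entropy can fail at this stepsize, even when the likelihood ratios are bounded and the false states are uniformly separated from the truth.

\section{Conclusion}

We determined the constant stepsizes for which gossip dual averaging learns a countable parameter for every prior. For almost sure learning, the critical value is one plus the distance to the nearest informative agent, and the critical value itself is safe. The same number is the optimal exponent in a time-uniform bound on misleading evidence. For learning in probability, and for bounded likelihood ratios, the critical value is $n$, and we characterized the admissible priors at every stepsize.

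For a fixed prior and a distance $d\ge2$, Theorem~\ref{strong} locates the critical stepsize but does not always decide what happens at that value. Future directions include this boundary case, the best constant in Theorem~\ref{ville}, and the critical stepsize for signals that are dependent across agents.

\end{document}
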